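# Combinatorial density does not bound the size of compression schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $d$ we construct a family of finite sets, uniformly definable in a stable graph, which has combinatorial density 1 and whose extended compression schemes require $d$ points. No infinite family has smaller density.

The proof rests on a Ramsey theorem for colorings of cliques of any fixed size, in graphs with bounded clique number and no short induced cycles other than triangles.

For all $k\ge1$ and $\varepsilon>0$ we also give two semialgebraic families. One has density at most $2+\varepsilon$ and no extended $k$-compression. The other has density at most $1+\varepsilon$ and an extended 2-compression, but no consistent extended $k$-compression.

## 1 Introduction

The complexity of a family $\mathfrak C$ of subsets of $X$ can be measured by counting its traces on finite sets, or by asking how many points are needed to describe a trace. The first measure is the *combinatorial density*, or VC density. It is the infimum of those $r>0$ for which $\mathfrak C$ has $O(|B|^r)$ traces on nonempty finite sets $B\subseteq X$. For the second we follow Johnson and Laskowski [13].

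**Definition** An *extended $k$-compression* for $\mathfrak C$ is given by a finite set $\mathcal R$ of functions $\rho:[X]^{\le k}\to\mathcal P(X)$ with the following property. For every $C\in\mathfrak C$ and every finite $B\subseteq X$ with $|B|\ge2$, there are $K\in[B]^{\le k}$ and $\rho\in\mathcal R$ such that $\rho(K)\cap B=C\cap B$. The compression is *consistent* if every $\rho$ takes its values in $\mathfrak C$.

It is shown in [13] that a family defined by a stable formula has an extended compression. A family defined with $m$ parameters in an o-minimal structure has one of size $m$, and a consistent one of size $2m$. Since an extended $k$-compression forces density at most $k$ [13, Lemma 2.2], these results bound the density. In the stable case the size cannot be bounded by the number of parameters, and Johnson and Laskowski suggest looking for another combinatorial invariant that bounds it.

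The VC dimension is such an invariant, by Moran and Yehudayoff [16]; see [5] for a nearly quadratic bound. Chernikov [6] proved the analogous result for consistent compressions, and Hanneke and Shaeiri [10] showed that there the dependence must be exponential. The VC dimension can greatly overestimate the size, however: every finite family has an extended 0-compression. The strongest improvement of [13] that one could hope for would use the density itself.

Definable compressions are a standard way of bounding density [1], and their least size is called the UDTFS-rank. The two quantities need not be equal, since density can be fractional [1]. Guingona and Hill [9, §4] note this, and ask for a subadditive variant of the rank that bounds density and is bounded by it. We show that no function of the density bounds the size, even when the reconstruction functions are arbitrary. In particular, no such function bounds the UDTFS-rank.

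**Theorem 1.1.** *For every $d\ge1$ there is a countable graph with stable theory in which the family of cliques of size at most $d$ has density 1 and has no extended $(d-1)$-compression.*

Both numbers are optimal. Storing the whole trace is an extended $d$-compression. Any $N+1$ distinct sets can be told apart on $N$ points, so every infinite family has density at least 1.

We deduce Theorem 1.1 from the following statement. A *hole* is an induced cycle of length at least 4.

**Theorem 1.2.** *For all $n\ge r\ge1$, $c\ge1$ and $q\ge4$ there is a finite graph $\Gamma$ such that*

1. *$\Gamma$ has no clique of size $n+1$ and no hole of length at most $q$;*
2. *for every $c$-coloring of the $r$-cliques of $\Gamma$, some $n$-clique has all of its $r$-subsets of one color.*

Without the condition on holes this is a theorem of Nešetřil and Rödl, whose partite construction [17] we adapt. For edge colorings, locally tree-like Ramsey graphs are provided by Reiher and Rödl [20]. For larger $r$, Hubička and Nešetřil [11] obtain Ramsey structures whose small substructures map homomorphically to tree-like ones. That condition allows large complete bipartite subgraphs, which we must exclude to reach density 1.

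The groups used to prove Theorem 1.2 are algebraic, and so they also yield o-minimal examples.

**Theorem 1.3.** *For all $k\ge1$ and $\varepsilon>0$ there are families $\mathfrak C$ and $\mathfrak D$, defined in the real field by stable quantifier-free formulas, such that*

1. *$\mathfrak C$ has density at most $2+\varepsilon$ and no extended $k$-compression;*
2. *$\mathfrak D$ has density at most $1+\varepsilon$ and an extended 2-compression, but no consistent extended $k$-compression.*

## 2 Groups of functions on trees

We need groups whose cosets form no short holes. Finite groups of this kind were constructed by Januszkiewicz and Świątkowski [12] and by Otto [18]. For our Ramsey argument the groups must also be nilpotent, with class independent of the number of generators of each sort. Our multiplication is modeled on that of the Butcher group [4], and the construction was suggested by the graphs of Lazebnik and Ustimenko [15].

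Fix a field $\mathbb F$, a finite set $S$ of *sorts*, and an integer $\ell\ge4$. An *alphabet* is a finite set $\Sigma$ of symbols, each having a sort.

**Definition** A *tree* over $\Sigma$ is a finite nonempty tree with oriented edges and with vertices labeled by symbols, subject to two conditions:

- adjacent vertices have different sorts;
- every subtree using exactly $j$ sorts has at most $\ell^{j-1}$ vertices.

Trees are taken up to isomorphism. They have at most $\ell^{|S|-1}$ vertices, whatever the alphabet.

Extend each $\mathbb F$-valued function on trees multiplicatively to forests, with value 1 on the empty forest. For an edge $e$ of $\tau$, let $\tau^e$ and $\tau-e$ be the results of reversing and of deleting $e$. Let $G(\Sigma)$ be the set of functions $g$ such that
$$g(\tau)+g(\tau^e)=g(\tau-e)\qquad\text{for all }\tau,e. \tag{1}$$
A set $I$ of vertices is *initial* if $u\to v$ and $v\in I$ imply $u\in I$. Identifying vertex sets with induced forests, put
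$$(gh)(\tau)=\sum_{I\text{ initial}}g(I)\,h(\tau\setminus I). \tag{2}$$

**Lemma 2.1.** *$G(\Sigma)$ is a group.*

*Proof.* Formula (2) also holds for forests. Hence every bracketing of a product gives
$$(g_1\cdots g_n)(\tau)=\sum_f\prod_{j=1}^n g_j(f^{-1}(j)), \tag{3}$$
where $f$ ranges over the maps from vertices to $[n]$ with $f(u)\le f(v)$ whenever $u\to v$. The function vanishing on all trees is an identity element, which we denote by 1. Since $(gh)(\tau)$ equals $g(\tau)+h(\tau)$ plus terms involving smaller trees, $gh=1$ can be solved recursively for $h$. So the set of all functions on trees is a group.

Put $D_g(\tau,e)=g(\tau)+g(\tau^e)-g(\tau-e)$. An initial set of $\tau-e$ that separates the ends of $e$ is initial in exactly one of $\tau$ and $\tau^e$, so its contributions to $D_{gh}$ cancel. Summing over the other initial sets gives
$$D_{gh}(\tau,e)=\sum_{e\subseteq I}D_g(I,e)\,h(\tau\setminus I)+\sum_{e\cap I=\emptyset}g(I)\,D_h(\tau\setminus I,e).$$
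Thus $G(\Sigma)$ is closed under products. If $D_g=0$ and $gh=1$, the same identity gives $D_h=0$ by induction on $|\tau|$. $\square$

Let $H_i$ be the subgroup of elements vanishing on every tree that uses sort $i$, and let $U_i=\bigcap_{j\ne i}H_j$. Let $t(g)\in\mathbb F^\Sigma$ list the values of $g$ on one-vertex trees. Three properties follow from (1) and (2).

**(G1)** The map $t$ is an additive homomorphism, and its coordinates of sort $i$ are constant on each coset $gH_i$. Elements of $U_i$ take arbitrary values on one-vertex trees of sort $i$ and vanish on all other trees. In particular, $t$ is onto.

**(G2)** The elements vanishing on all trees of size less than $s$ form a normal subgroup. Their values on trees of size $s$ add under multiplication and are unchanged by conjugation. Indeed, for such an element $w$ and $|\tau|\le s$ we have $(gw)(\tau)=g(\tau)+w(\tau)=(wg)(\tau)$. In particular, $G(\Sigma)$ is nilpotent.

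**(G3)** A sort-preserving partial map $\phi:\Sigma'\to\Sigma$ induces a *pullback* homomorphism $G(\Sigma)\to G(\Sigma')$, which maps $U_i$ into $U_i$. The pullback of $g$ takes the value $g(\phi\tau)$ on $\tau$ if $\phi$ is defined on all labels of $\tau$, and 0 otherwise.

For example, the identity map on the symbols not of sort $i$ induces a retraction $\lambda_i:G(\Sigma)\to H_i$. When $\Sigma\subseteq\Sigma'$, we regard $G(\Sigma)$ as a subgroup of $G(\Sigma')$ by extending functions by zero.

### 2.1 The coset graph

An *$(i,j)$-path* is a directed path, possibly of length 0, from a vertex of sort $i$ to a vertex of sort $j$.

**Lemma 2.2.** *If $a\in G(\Sigma)$ vanishes on every tree containing an $(i,j)$-path, then $a\in H_iH_j$.*

*Proof.* Put $b=\lambda_i(a)^{-1}a$. An initial set that avoids sort $i$ is disjoint from every $(i,j)$-path. So by (2), $b$ also vanishes on trees containing such a path. Since $\lambda_i(b)=1$, it vanishes on trees avoiding sort $i$ as well.

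We show by induction on $|\tau|$ that $b(\tau)=0$ whenever $\tau$ uses sort $j$. We may assume that $\tau$ uses sort $i$. For each edge $e$, some component of $\tau-e$ uses sort $j$. By (1) and the induction hypothesis, reversing edges therefore changes $b(\tau)$ only by a sign. Some orientation contains an $(i,j)$-path, so $b(\tau)=0$. Thus $b\in H_j$. $\square$

Let $\Delta$ be the graph whose vertices are the pairs $(i,gH_i)$, two distinct vertices being adjacent when their cosets meet. Vertices of the same sort are never adjacent.

**Proposition 2.3.** *$\Delta$ has no hole of length at most $\ell$.*

*Proof.* Suppose that $z_1,\dots,z_n$ is such a hole, with sorts $i_1,\dots,i_n$ and indices modulo $n$. Choose $g_j\in z_j\cap z_{j+1}$ and put $a_j=g_{j-1}^{-1}g_j$. Then $a_j\in H_{i_j}$ and $a_1\cdots a_n=1$. Since $z_{j-1}$ and $z_{j+1}$ are disjoint, $a_j\notin H_{i_{j-1}}H_{i_{j+1}}$.

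By Lemma 2.2 there is a tree $\tau_j$ with $a_j(\tau_j)\ne0$ that contains an $(i_{j-1},i_{j+1})$-path, say from $u_j$ to $v_j$. Take $\tau_j$ as small as possible. It avoids sort $i_j$, because $a_j\in H_{i_j}$. Form $\tau$ from the disjoint union of the $\tau_j$ by adding the edges $v_j\to u_{j+1}$ for $1\le j<n$.

We check that $\tau$ is a tree in our sense. Each new edge joins the distinct sorts $i_{j+1}$ and $i_j$. Let $\sigma$ be a subtree that uses $p$ sorts and is not contained in a single $\tau_j$. If $\sigma$ meets $\tau_j$, then it contains $v_{j-1}$ or $u_{j+1}$, and these have sort $i_j$. So $\sigma\cap\tau_j$ uses at most $p-1$ sorts. Hence $|\sigma|\le n\ell^{p-2}\le\ell^{p-1}$.

Now let $f$ give a nonzero term in the expansion (3) of $(a_1\cdots a_n)(\tau)$. No vertex of sort $i_j$ is sent to $j$, so $f(u_{j+1})\ne j$ and $f(v_j)\ne j+1$. The map $f$ is nondecreasing along the directed path from $u_1$ to $v_n$. Upward induction gives $f(u_j)\ge j$, and downward induction gives $f(v_j)\le j$. So $f$ equals $j$ on the path from $u_j$ to $v_j$.

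The component of $f^{-1}(j)$ containing this path is then a subtree of $\tau_j$ on which $a_j$ is nonzero. By minimality it is all of $\tau_j$. Therefore
$$(a_1\cdots a_n)(\tau)=\prod_j a_j(\tau_j)\ne0,$$
contradicting $a_1\cdots a_n=1$. $\square$

### 2.2 A Hales–Jewett theorem

In this subsection $\mathbb F=\mathbb F_2$, so all the groups are finite. For a finite set $I$ put $G[I]=G(\Sigma\times I)$, where $(\sigma,p)$ has the sort of $\sigma$. Write $t(g)=(t^p(g))_{p\in I}$ with $t^p(g)\in\mathbb F^\Sigma$. For $y\in G(\Sigma)$ and $\alpha\subseteq I$, let $y^\alpha\in G[I]$ be the pullback of $y$ along the projection $\Sigma\times\alpha\to\Sigma$.

The next result is a variant of the polynomial and nilpotent Hales–Jewett theorems of Bergelson and Leibman [2, 3]. We need precise control of the coordinates outside $\alpha$, so we give a proof. It uses their induction on weights, in the color focusing form of Walters [21].

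**Proposition 2.4.** *Let $\emptyset\ne A\subseteq\mathbb F^\Sigma$ and $c\ge1$. There is a finite set $I$ such that every $c$-coloring of $G[I]$ admits $h\in G[I]$ and a nonempty $\alpha\subseteq I$ for which*

1. *$t^p(h)=0$ for $p\in\alpha$, and $t^p(h)\in A$ for $p\in I\setminus\alpha$;*
2. *the set $\{hy^\alpha:y\in G(\Sigma),\ t(y)\in A\}$ is monochromatic.*

*Proof.* Let $J$ be a finite set and $*$ an additional coordinate. For $w\in G[J\cup\{*\}]$ and a finite set $\alpha$ disjoint from $J$, let $w(\alpha)\in G[J\cup\alpha]$ be the pullback along the map that fixes $J$ and sends $\alpha$ to $*$. The homomorphism $w\mapsto w(\alpha)$ fixes $G[J]$. Call $w$ a *word over $J$* if $w(\emptyset)=1$.

For a word $w\ne1$, let $s$ be the least size of a tree on which $w$ is nonzero. Let $e\ge1$ be the largest number of vertices with coordinate $*$ in such a tree of size $s$. The *rank* of $w$ is $(s,e)$. Its *leading term* is its restriction to the trees with $s$ vertices, exactly $e$ of which have coordinate $*$.

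The rank $(s,e)$ is *higher* than $(s',e')$ if $s<s'$, or if $s=s'$ and $e>e'$. The *weight* of a set of words lists the number of distinct leading terms of each rank, from the highest rank down. The possible ranks lie in a finite set independent of $J$, so weights are well ordered lexicographically.

Let $P$ be a set of words over $J$ with $1\in P$, and let $a\in A$ satisfy $a+t^*(w)\in A$ for all $w\in P$. For a finite set $I$ disjoint from $J\cup\{*\}$, call $h\in G[J\cup I]$ *legal* if $t^p(h)=0$ on $J$ and $t^p(h)\in A$ on $I$. A *frame* is a pair $(h,\alpha)$ with $h$ legal, $\emptyset\ne\alpha\subseteq I$, and $t^p(h)=a$ on $\alpha$. It is *monochromatic* if the set $\{hw(\alpha):w\in P\}$ is.

**Claim.** For all such $J,P,a$ and all $c$, there is $I$ such that every $c$-coloring of $G[J\cup I]$ has a monochromatic frame.

We use induction on the weight of $P$. The case $P=\{1\}$ follows from (G1). Otherwise fix $v\in P\setminus\{1\}$ of lowest rank. We construct sets $I_0,\dots,I_c$ with the following property.

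> If a $c$-coloring of $G[J\cup I_j]$ has no monochromatic frame, then there are a legal $h$ and frames $(h,\alpha_1),\dots,(h,\alpha_j)$ such that the sets $\{hw(\alpha_i):w\in P\setminus\{1\}\}$ are monochromatic in $j$ distinct colors.

For $j=c$ the color of $h$ must be among these colors, which produces a monochromatic frame. So $I_c$ will prove the Claim.

Take $I_0=\emptyset$ and $h=1$. Given $I_j$, put $J'=J\cup I_j$, and let $P'$ consist of the following words over $J'$:
$$b\,v^{-1}\,w(\alpha\cup\{*\})\,w(\alpha)^{-1}\,b^{-1}\qquad(b\in G[J'],\ \alpha\subseteq I_j,\ w\in P\setminus\{1\}). \tag{4}$$
Taking $w=v$ and $\alpha=\emptyset$ shows that $1\in P'$. By (G2) and the maximality of $e$, the word $w(\alpha\cup\{*\})w(\alpha)^{-1}$ has the same leading term as $w$. So (G2) leaves three possibilities for the word (4).

- If $w$ has higher rank than $v$, then (4) has the leading term of $w$.
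- If $w$ and $v$ have equal ranks and different leading terms, then the leading term of (4) is their difference.
- If $w$ and $v$ have the same leading term, then (4) is 1 or has lower rank than $v$.

Hence $P'$ has smaller weight than $P$. The value of $t^*$ on (4) is $t^*(w)-t^*(v)$, so the Claim applies to $J'$, $P'$ and $a'=a+t^*(v)$. Apply it with $c^{|G[J']|}$ colors to obtain $I'$, and put $I_{j+1}=I_j\cup I'$.

Let $\chi$ be a $c$-coloring of $G[J\cup I_{j+1}]$ with no monochromatic frame. Color each element $f$ by the function $b\mapsto\chi(fb)$ on $G[J']$. We obtain a frame $(f,\beta)$ for $J',P',a'$ such that
$$\chi(fw'(\beta)b)=\chi(fb)\qquad(w'\in P',\ b\in G[J']). \tag{5}$$
The coloring $b\mapsto\chi(fb)$ has no monochromatic frame, since left multiplication by $f$ would turn it into one for $\chi$. Take $h,\alpha_1,\dots,\alpha_j$ for this coloring. Their $j$ colors all differ from $\chi(fh)$.

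Put $\alpha_0=\emptyset$ and $h'=fh\,v(\beta)^{-1}$. By (G1), each $(h',\alpha_i\cup\beta)$ with $0\le i\le j$ is a frame for $J,P,a$. For $w\ne1$, let $w'$ be the word (4) with $b=h$ and $\alpha=\alpha_i$. Then
$$h'w(\alpha_i\cup\beta)=f\,w'(\beta)\,h\,w(\alpha_i),$$
which by (5) has color $\chi(fhw(\alpha_i))$. These frames supply $j+1$ distinct colors, and the Claim follows.

Finally, identify $G(\Sigma)$ with $G[\{*\}]$ and choose $y_0$ with $t(y_0)\in A$. Apply the Claim to $J=\emptyset$, $a=t(y_0)$ and $P=\{y_0^{-1}y:t(y)\in A\}$. Given a monochromatic frame $(h,\alpha)$, replace $h$ by $h(y_0^\alpha)^{-1}$. $\square$

## 3 Stable families

### 3.1 Ramsey graphs without short holes

Fix $n,r,c,q$ as in Theorem 1.2. By Ramsey's theorem, choose $M$ so that every $c$-coloring of the $r$-subsets of $[M]$ has a homogeneous $n$-set. List these $r$-subsets as $F_1,\dots,F_m$. We use the groups of Section 2 with
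$$\mathbb F=\mathbb F_2,\qquad S=\{0,\dots,m\},\qquad \ell=q(m+1).$$
Say that $x\in[M]$ *sees* sort $i$ if $i=0$ or $x\notin F_i$.

**Lemma 3.1.** *For each $0\le j\le m$ there are an alphabet $\Sigma_j$, using only sorts at most $j$, and a map $V_j:\mathbb F^{\Sigma_j}\to\mathcal P([M])$ with the following properties.*

1. *$|V_j(s)|\le n$ for all $s$.*
2. *Whether $x\in V_j(s)$ depends only on the coordinates of $s$ whose sorts $x$ sees.*
3. *For $1\le i\le j$, let $\chi_i:G(\Sigma_j)\to[c]$ be constant on the cosets $gU_i$. Then there are colors $\gamma_1,\dots,\gamma_j$ such that, for every $n$-set $W\subseteq[M]$, some $g\in G(\Sigma_j)$ satisfies $W\subseteq V_j(t(g))$ and $\chi_i(g)=\gamma_i$ for all $i\le j$ with $F_i\subseteq W$.*

*Proof.* Let $\Sigma_0=[M]$, with every symbol of sort 0. Let $V_0(s)$ be the support of $s$ if it has at most $n$ elements, and the empty set otherwise. Property 3 holds because $t$ is onto.

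For the step from $j-1$ to $j$, form $\Sigma$ by adding one symbol of sort $j$ to $\Sigma_{j-1}$. Write elements of $\mathbb F^\Sigma$ as pairs $(s,b)$, with $s\in\mathbb F^{\Sigma_{j-1}}$ and $b\in\mathbb F$. The set
$$A=\{(s,0):F_j\subseteq V_{j-1}(s)\}$$
is nonempty by property 3. Take $I$ from Proposition 2.4, order it linearly, and put $\Sigma_j=\Sigma\times I$.

Given $s=(s^p,b^p)_{p\in I}$, let $p_0$ be the least $p$ with $b^p=1$, or the least element of $I$ if there is no such $p$. Define $V_j(s)$ as follows.

- If $x\in F_j$, then $x\in V_j(s)$ exactly when $x\in V_{j-1}(s^p)$ for every $p$.
- If $x\notin F_j$, then $x\in V_j(s)$ exactly when $x\in V_{j-1}(s^{p_0})$.

Then $V_j(s)\subseteq V_{j-1}(s^{p_0})$, which gives property 1. The bits $b^p$ are consulted only when $x$ sees sort $j$, which gives property 2.

For property 3, apply Proposition 2.4 to $\chi_j$, obtaining $h$, $\alpha$ and a color $\gamma_j$. Let $u\in U_j\subseteq G(\Sigma)$ take the value 1 on the new symbol. Define
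$$E:G(\Sigma_{j-1})\to G(\Sigma_j),\qquad E(y)=h\,(uy)^\alpha.$$
By (G3), each $\chi_i\circ E$ with $i<j$ is constant on the cosets $yU_i$. The induction hypothesis gives $\gamma_1,\dots,\gamma_{j-1}$, and a suitable element $y$ for each $W$. We claim that $g=E(y)$ works.

We have $t^p(g)=(t(y),1)$ for $p\in\alpha$, and $t^p(g)\in A$ for $p\notin\alpha$. Hence $p_0\in\alpha$ and $W\subseteq V_j(t(g))$. If $F_j\subseteq W$, then $t(uyu^{-1})=(t(y),0)\in A$. Since
$$g=h\,(uyu^{-1})^\alpha\,u^\alpha\quad\text{and}\quad u^\alpha\in U_j,$$
we get $\chi_j(g)=\gamma_j$. $\square$

A graph is *chordal* if it has no holes.

**Fact 3.2** (Gavril [8]). *A finite graph is chordal if and only if it is the intersection graph of a family of subtrees of a tree.*

*Proof of Theorem 1.2.* Put $G=G(\Sigma_m)$ and $V=V_m$. For $x\in[M]$ and $g\in G$, the set
$$Z_x(g)=\{(i,gH_i):x\text{ sees }i\}$$
is a nonempty clique of $\Delta$. The vertices of $\Gamma$ are the pairs $(x,Z_x(g))$ with $x\in V(t(g))$. Distinct vertices $(x,Z)$ and $(x',Z')$ are adjacent when $Z\cup Z'$ is a clique of $\Delta$. This forces $x\ne x'$.

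Consider a clique of $\Gamma$. The union of its sets $Z$ contains at most one coset of each sort. By (G1) and Lemma 3.1(2), there is a single $s\in\mathbb F^{\Sigma_m}$ such that $V(s)$ contains the first coordinates of all its vertices. So the clique has at most $n$ vertices.

Next consider at most $q$ vertices of $\Gamma$. The union of their sets $Z$ has at most $\ell$ elements, so by Proposition 2.3 it induces a chordal subgraph of $\Delta$. Represent this subgraph by subtrees of a tree. Pairwise intersecting subtrees have a common node. Thus each $Z$ determines a nonempty subtree, the intersection of the subtrees of its members, and two of these meet exactly when $Z\cup Z'$ is a clique. By Fact 3.2, the chosen vertices induce a chordal subgraph of $\Gamma$. This proves (1).

Now color the $r$-cliques of $\Gamma$. Let $\chi_i(g)$ be the color of $\{(x,Z_x(g)):x\in F_i\}$ if $F_i\subseteq V(t(g))$, and 1 otherwise. No member of $F_i$ sees sort $i$, so $\chi_i$ is constant on the cosets $gU_i$. Take $\gamma_1,\dots,\gamma_m$ from Lemma 3.1(3), and let $W$ be an $n$-set that is homogeneous for the coloring $F_i\mapsto\gamma_i$. For the corresponding $g$, the clique $\{(x,Z_x(g)):x\in W\}$ is as required. $\square$

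### 3.2 Families of density one

**Fact 3.3** (Kostochka and Pyber [14]). *For all $p\ge3$ and $0<\varepsilon<1$ there are $C$ and $L$ such that every graph with $N\ge1$ vertices and at least $CN^{1+\varepsilon}$ edges contains a subdivision of $K_p$ with at most $L$ vertices.*

We also use an elementary count. Suppose that all $N$-vertex subgraphs of a graph have $O(N^{1+\varepsilon})$ edges. By repeatedly removing a vertex of least degree, any $N$ vertices can be ordered so that each has $O(N^\varepsilon)$ later neighbors. For fixed $d$, they therefore contain
$$O(N^{1+(d-1)\varepsilon})\quad\text{cliques of size at most }d. \tag{6}$$

*Proof of Theorem 1.1.* For $c\ge4$, let $\Gamma_c$ be given by Theorem 1.2 with $n=2d$, $r=d$ and $q=c$. Let $X$ be the disjoint union of these graphs, and let $\mathfrak C$ be its family of cliques of size at most $d$. This family is uniformly definable in $X$.

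A chordal graph with no $(2d+1)$-clique has treewidth at most $2d-1$, and so contains no subdivision of $K_{2d+1}$. For each $L$, subdivisions of $K_{2d+1}$ with at most $L$ vertices therefore occur in only finitely many of the finite graphs $\Gamma_c$. This has two consequences.

First, for each bound on the lengths of the subdividing paths, $X$ omits all such subdivisions of some complete graph. That is, $X$ is superflat, and superflat graphs have stable theories [19].

Second, by Fact 3.3, the $N$-vertex subgraphs of $X$ have $O(N^{1+\varepsilon})$ edges for every $\varepsilon>0$. Every trace of $\mathfrak C$ is a clique, so (6) gives density at most 1. The singletons give density at least 1.

Suppose that $\mathcal R$ gives an extended $(d-1)$-compression. Order $X$ linearly. Color each $d$-clique $x_1<\dots<x_d$ by the truth values of all the statements
$$x_j\in\rho(\{x_i:i\in P\})\qquad(\rho\in\mathcal R,\ P\subsetneq[d],\ j\in[d]).$$
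There are finitely many colors, so some $\Gamma_c$ contains a clique $B=\{x_1<\dots<x_{2d}\}$ whose $d$-subsets all have the same color.

Put $C=\{x_1,x_3,\dots,x_{2d-1}\}\in\mathfrak C$. Take $K\in[B]^{\le d-1}$ and $\rho\in\mathcal R$ with $\rho(K)\cap B=C$. The set $K$ misses one of the pairs $\{x_{2i-1},x_{2i}\}$. Enlarge it to a $(d-1)$-set $K'\subseteq B$ missing the same pair.

The cliques $K'\cup\{x_{2i-1}\}$ and $K'\cup\{x_{2i}\}$ have the same color, and the increasing bijection between them fixes $K'$. Hence $\rho(K)$ contains both of $x_{2i-1},x_{2i}$ or neither. This contradicts $\rho(K)\cap B=C$. $\square$

The count of $N^{1+o(1)}$ traces cannot be lowered to $O(N)$ in an example of this kind with $d\ge2$.

**Proposition 3.4.** *A family of sets of size at most $d$ with $O(N)$ traces on $N$ points has an extended 1-compression.*

*Proof.* Let $\mathcal Q$ consist of the nonempty subsets of members of the family. For some integer $D$, every finite $B$ contains at most $D|B|$ members of $\mathcal Q$. By Hall's theorem for families of finite sets, each member of $\mathcal Q$ can be assigned to one of its own points so that no point is used more than $D$ times. A nonempty trace is then recovered from its assigned point and an index in $[D]$. One more function handles the empty trace. $\square$

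## 4 O-minimal structures

Fix $k\ge1$ and $\varepsilon>0$. Take $\mathbb F=\mathbb R$ and $\Sigma=S=[m]$, with one symbol of each sort. We choose $m$ separately for the two parts of Theorem 1.3.

The group $G=G(\Sigma)$ is a real algebraic set with polynomial multiplication and inversion. The polynomial map
$$\pi_i(g)=g\,\lambda_i(g)^{-1}$$
selects one representative from each coset $gH_i$. We therefore write the vertices of $\Delta$ as $(i,\pi_i(g))$. By (G1), this vertex determines the $i$th coordinate $t_i(g)$ of $t(g)$.

For $a\in\mathbb R$, let $u_j(a)$ be the element of $U_j$ with $t_j=a$. Right multiplication by $u_j(a)$ adds $a$ to $t_j$ and preserves $\pi_i$ for $i\ne j$.

Take $\ell=2h$, where $h\ge2$ and $(m-1)/h\le\varepsilon$. Any two sorts induce a bipartite subgraph of $\Delta$, in which a shortest cycle is a hole. This subgraph therefore has girth greater than $2h$. By the Moore bound, any $N$ vertices of $\Delta$ span $O(N^{1+1/h})$ edges. By (6), they contain $O(N^{1+\varepsilon})$ cliques.

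Finally, nilpotent groups are amenable. Fix a finitely additive probability measure on all subsets of $G$ that is invariant under right translation.

*Proof of Theorem 1.3(1).* By a theorem of Erdős [7], for large $m$ there is a tournament on $[m]$ with the following property: for every set $I$ of at most $2k$ vertices, some $j\notin I$ has $j\to i$ for all $i\in I$. Put
$$v_i(g)=(\pi_j(g))_{j:\,i\to j},\qquad x_i(g)=(i,v_i(g),t_i(g)),\qquad C_g=\{x_1(g),\dots,x_m(g)\}.$$
Pad the tuples with zeros to a common length. Then the sets $C_g$ are uniformly defined by a quantifier-free formula. Let $\mathfrak C$ be the resulting family; parameters outside $G$ contribute only the empty set. The formula is stable because its instances define sets of size at most $m$.

*Density.* Let $B$ consist of $N$ points of $\bigcup\mathfrak C$. Their middle components mention at most $mN$ vertices of $\Delta$. Given $g$, put
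$$J=\{i:x_i(g)\in B\},\qquad Z=\{(j,\pi_j(g)):i\to j\text{ for some }i\in J\}.$$
Then $Z$ is a clique among the mentioned vertices. It determines $v_i(g)$ for every $i\in J$. It also determines $t_i(g)$, unless $i$ receives no arrow from $J$. In a tournament, at most one member of $J$ is exceptional in this way. So $C_g\cap B$ is determined by $J$, by $Z$, and by at most one point of $B$. This gives $O(N^{2+\varepsilon})$ traces.

*Compression.* Suppose that $\mathcal R$ gives an extended $k$-compression. We take a union bound over the positions of the stored points, a step also used in [10]. Fix $q\ge2$, and give $\Omega=G\times[q]^m$ the product of our measure with the uniform measure. To $(g,p)\in\Omega$ associate the sample of $mq$ points
$$b_{i,s}=(i,\ v_i(g),\ t_i(g)-p_i+s)\qquad(i\in[m],\ s\in[q]).$$
The points with first coordinate $i$ form *block $i$*. The only point of this block in $C_g$ is $b_{i,p_i}$.

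Fix $\rho\in\mathcal R$ and a set $\kappa\subseteq[m]\times[q]$ of at most $k$ positions. Let $I$ be the set of blocks that $\kappa$ meets. Successively choose distinct $j_1,\dots,j_{k+1}\notin I$ so that $j_a$ sends an arrow to every member of $I\cup\{j_1,\dots,j_{a-1}\}$. Let $E_a\subseteq\Omega$ be the event that
$$\rho(\{b_{i,s}:(i,s)\in\kappa\})$$
agrees with $C_g$ on blocks $j_1,\dots,j_a$. Thus $E_0=\Omega$.

For $j=j_a$, define $T(g,p)=(g\,u_j(p'_j-p_j),p')$, where $p'$ is obtained by advancing $p_j$ cyclically in $[q]$. The map $T$ preserves measure and has order $q$. It preserves every $t_i(g)-p_i$, and it preserves $v_i(g)$ unless $i\to j$.

Consequently, $T$ fixes the stored points and every point of blocks $j_1,\dots,j_a$. It also fixes the trace of $C_g$ on the first $a-1$ of these blocks. In block $j_a$, the point belonging to $C_g$ runs through all $q$ positions along each orbit. So $E_a,TE_a,\dots,T^{q-1}E_a$ are disjoint subsets of $E_{a-1}$.

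It follows that $E_{k+1}$ has measure at most $q^{-k-1}$. As $\rho$ and $\kappa$ vary, these events must cover $\Omega$. Hence
$$1\le|\mathcal R|\,(mq+1)^k\,q^{-k-1},$$
which fails for large $q$. $\square$

### 4.1 Consistent compressions

In [13], doubling the number of parameters suffices for a consistent compression. The next example shows that no function of the optimal extended size would suffice.

*Proof of Theorem 1.3(2).* Take $m=k+1$. Let $\mathfrak D$ consist of the empty set and the sets
$$D_g=\{(i,\pi_i(g)):i\in[m]\}\qquad(g\in G).$$
As before, $\mathfrak D$ is defined by a stable quantifier-free formula. Its traces are cliques of $\Delta$, so its density is at most $1+\varepsilon$.

We describe an extended 2-compression. The empty trace has its own reconstruction function, so let $P=D_g\cap B$ be nonempty. Call $F\subseteq P$ *coded* if it is a singleton, or if there are $z\in F$ and $z'\in B\setminus\{z\}$ of the same sort such that $z'$ is adjacent to every member of $F\setminus\{z\}$.

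Two vertices of the same sort have at most one common neighbor of each other sort, since $\Delta$ has no hole of length 4. A coded set can therefore be recovered from at most two points of $B$ and a bounded amount of information: its set of sorts, and which of the points is $z$.

Choose a largest coded set $F$, and record also the sorts occurring in $P\setminus F$. Reconstruct the union of $F$ with all vertices of those sorts that are adjacent to every member of $F$. This set contains $P$. Suppose that it contained some $z'\in B\setminus P$, and let $z\in P\setminus F$ have the same sort. Then $z$ and $z'$ would show that $F\cup\{z\}$ is coded, contrary to the choice of $F$. So the reconstruction is correct on $B$.

Now suppose that $\mathcal R$ gives a consistent extended $k$-compression. On the sample $B=C=D_g$ it must return $D_g$ itself. Thus $G$ is covered by the finitely many sets
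$$E_{\rho,I}=\{g:\rho(\{(i,\pi_i(g)):i\in I\})=D_g\}\qquad(\rho\in\mathcal R,\ I\subsetneq[m]).$$
Choose $j\notin I$. For $a\ne0$, right multiplication by $u_j(a)$ preserves the stored points and changes $D_g$. So the translates $E_{\rho,I}\,u_j(a)$ are pairwise disjoint, and $E_{\rho,I}$ has measure zero. This is a contradiction. $\square$

## 5 Discussion

For families of sets of bounded size, Theorem 1.1 and Proposition 3.4 show how much the number of traces can say about compression. With $O(N)$ traces, one stored point suffices. With $N^{1+o(1)}$ traces, no scheme need use fewer points than the trivial one.

The o-minimal result for unrestricted compressions stops at density $2+\varepsilon$. The proof of Theorem 1.1 uses more sorts as the number of reconstruction functions grows, so it does not produce a single semialgebraic family. We do not know whether o-minimal families of density less than 2 have extended compressions of uniformly bounded size. We also do not know whether $O(N)$ traces imply a uniform bound when the sets may be infinite.
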